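# Sparse CCA: The Tradeoff between Sample Size and Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Ma and Zhou showed that sparse canonical directions can be estimated at the minimax rate in polynomial time once $n\lambda^2\gtrsim s_us_v\log(p+m)$. This paper studies how the required sample size depends on the running time. First, for every time budget between polynomial time and exhaustive search, we construct a minimax-rate estimator under an explicit sample size condition. It allows any rank, and adapts to the sparsity levels, the marginal covariances and their spectral bound. Already in polynomial time, its condition can be weaker than the known one by a power of the dimension. Second, we prove a low-degree lower bound that matches the condition up to constants outside a narrow window, and up to logarithms inside it. Finally, we extend the Planted Clique barrier to unequal sparsity levels and growing rank, and show that the error of polynomial-time estimators then grows with the rank.

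## 1 Introduction

Canonical correlation analysis (CCA) looks for the most correlated linear combinations of two random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^m$. High-dimensional theory usually works with the canonical pair model
$$\Sigma_{xy}=\Sigma_xU\Lambda V'\Sigma_y,\qquad U'\Sigma_xU=V'\Sigma_yV=I_r. \tag{1}$$
Here $\Lambda$ is diagonal with entries at least $\lambda$, and $U,V$ have at most $s_u,s_v$ nonzero rows. The marginal covariances $\Sigma_x,\Sigma_y$ are unknown and unstructured.

Gao, Ma and Zhou [10] found the minimax rates for estimating $U$ and $V$ from $n$ observations. They are $R_u/(n\lambda^2)$ and $R_v/(n\lambda^2)$, where
$$R_u=s_u\Big(r+\log\frac{ep}{s_u}\Big),\qquad R_v=s_v\Big(r+\log\frac{em}{s_v}\Big).$$
Their polynomial-time estimator attains these rates, with $\log p$ in place of $\log(ep/s_u)$, provided that
$$n\lambda^2\ge Cs_us_v\log(p+m). \tag{2}$$
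They also derived a Planted Clique barrier near (2) when $r=1$, $p=m$, $s_u=s_v$ and $\lambda\asymp s_u^2/(n\log^2n)$.

Later efficient methods for this model retain a requirement that is quadratic in the sparsity [8, 11, 17]. Improvements are known under additional assumptions. Laha and Mukherjee [14] remove the logarithm for support recovery when $p+m\asymp n$ and the marginal covariances are known, and they give low-degree evidence of hardness. Xu, Wang and Eldar [18] exploit decaying coefficients when $r=1$ and the marginal covariances are identities. On the hardness side, the sparse PCA reductions of Brennan and Bresler [2] transfer to CCA through [10, Algorithm 2], which produces instances with $r=1$ and $U=V$. A tradeoff between time and signal strength is known for sparse PCA [6, 7, 12].

This leaves three questions for the general model. How far can (2) be weakened, in polynomial time and beyond? Is the resulting condition necessary? How large is the error of efficient estimators when it fails?

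### 1.1 Main contributions

**Adaptive estimation under a time budget.** For $D\ge D_0:=\log(e(p\vee m))$, define
$$\Psi(D)=\frac{\min\{s_u\log(ep),\sqrt{Dp}\}\cdot\min\{s_v\log(em),\sqrt{Dm}\}}{D}.$$
We construct an estimator that runs in time $e^{O(D)}\mathrm{poly}(n)$ and attains both minimax rates whenever
$$n\lambda^2\ge C_0\{\Psi(D)+R_u+R_v\}. \tag{3}$$
Its only inputs besides the data are $r$ and $D$. The terms $R_u,R_v$ are needed for consistency even with unlimited computation. The choice $D=D_0$ gives polynomial time, and
$$\Psi(D_0)\le\min\Big\{s_us_v\log(e(p\wedge m)),\ s_u\sqrt{m\log(ep)},\ s_v\sqrt{p\log(em)},\ \sqrt{pm}\Big\}.$$
In particular, (2) with a large constant implies (3).

For example, take $r=1$, $p=m$, $s_u=p^{0.3}$ and $s_v=p^{0.65}$. Ignoring logarithms, the requirements on $n\lambda^2$ are as follows.

| Condition | Running time | Required $n\lambda^2$ |
|---|---|---|
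| (2) | polynomial | $p^{0.95}$ |
| (3) | polynomial | $p^{0.8}$ |
| (3) | $\exp(p^{a})$, $0<a\le0.3$ | $p^{0.8-a/2}$ |
| statistical limit | unlimited | $p^{0.65}$ |

**Low-degree lower bound.** Polynomials of degree $D$ cannot detect the correlation when $n\lambda^2$ is much smaller than an explicit quantity $\underline\Psi(D)$. This matches $\Psi(D)$ up to a constant, unless $s_u$ is slightly below $\sqrt{Dp}$ or $s_v$ is slightly below $\sqrt{Dm}$. In that window a logarithmic gap remains.

**Planted Clique lower bound.** Under the hypothesis used in [10], we obtain a barrier for unequal sparsity levels and a range of polynomially small correlations. When $p=m$, it matches $\Psi(D_0)$ up to subpolynomial factors. The bound on the loss is $q/2$, where $q$ can be of order $r$, in place of the constant $1/300$ in [10].

### 1.2 Organization

Section 2 fixes the model and the loss. Section 3 gives the estimator and its guarantees, and Section 4 gives the lower bounds. All proofs are in Section 5.

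### 1.3 Notation

We write $\sigma_r(G)$ for the $r$th largest singular value of a matrix $G$, $P_G$ for the projection onto its column space, and $\|G\|_{(j)}$ for its $j$th largest Euclidean row norm. The largest operator norm of a $k\times l$ submatrix is denoted by $\|G\|_{[k,l]}$.

Put $h_p(k)=k\log(ep/k)$. This function is increasing on $[1,p]$, and for $k\le s\le p$,
$$k\vee\log(ep)\le h_p(k)\le p,\qquad h_p(s)\le\frac sk\,h_p(k),\qquad \binom pk\le e^{h_p(k)}.$$
The positive constants $c,C$ may change between appearances. They depend only on the constants $M$ and $b$ introduced below.

## 2 Problem Formulation

### 2.1 Parameter space

We use the class $\mathcal P=\mathcal P(n,s_u,s_v,p,m,r,\lambda;M)$ of [10]. Its members are the laws of $n$ independent centered Gaussian pairs satisfying (1), subject to three requirements:

1. $U$ and $V$ have at most $s_u\le p$ and $s_v\le m$ nonzero rows.
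2. The eigenvalues of $\Sigma_x$ and $\Sigma_y$ lie in $[M^{-1},M]$, for a constant $M>1$.
3. The diagonal entries of $\Lambda$ lie in $[\lambda,1-M^{-1}]$.

Note that $U$, $V$, $\Sigma_xU$ and $\Sigma_yV$ all have operator norm at most $\sqrt M$.

### 2.2 Prediction loss

The loss is
$$L(\hat U,U)=\min_{O\in O(r)}\|\Sigma_x^{1/2}(\hat UO-U)\|_F^2,$$
and $L(\hat V,V)$ is defined in the same way. Suppose $r\le(s_u\wedge s_v)/2$. By [10, Theorem 3.2], every estimator then has $L(\hat U,U)\ge c\min\{1,R_u/(n\lambda^2)\}$ with worst-case probability at least $0.8$.

Running times refer to real arithmetic with Gaussian sampling. We follow the usual convention that an explicit convex program is solved in time polynomial in its size.

## 3 Adaptive Estimation under a Time Budget

### 3.1 Estimation scheme

A *sketch of $X$* is a matrix $W$ with $p$ rows such that $\|W\|_{\rm op}\le1$ and $\|W\|_F^2\le r$. Its *strength* is $\sigma_r(W'\Sigma_{xy})$. Sketches of $Y$ are defined symmetrically.

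A sketch need not be close to the canonical directions. If its strength is of order $\lambda$, then regressing it on the other view already gives the minimax rate. The first stage therefore only seeks a strong sketch.

Split the data into six batches of size $n_0=\lfloor n/6\rfloor$, and let $S_j$ be the sample cross-covariance of batch $j$.

**First stage.** With $\Pi=\Sigma_xUU'$, the residual $(I-\Pi)X$ is independent of $Y$. We look for a matrix $\gamma W'$ whose residual appears independent of $Y$ on every set of $k$ coordinates. The search is over the convex set
$$\mathcal W_s=\Big\{W\in\mathbb R^{p\times p}:\ \|W\|_F^2\le r,\ \ WW'\preceq\mathrm{diag}(w)\text{ for some }w\in[0,1]^p\text{ with }\textstyle\sum_jw_j\le s\Big\}.$$
Define
$$\mathcal N_k=\{a\in(2\sqrt k)^{-1}\mathbb Z^p:\|a\|_0\le k,\ \|a\|\le1\},\qquad \hat Q=\tfrac12(S_1S_2'+S_2S_1').$$
For all integers $1\le\gamma\le p+m$, $1\le k\le s\le p$ and $1\le l\le m$, consider the programs
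$$\min_{W\in\mathcal W_s}\ \max_{a\in\mathcal N_k}\|a'(I-\gamma W')S_1\|_{[1,l]}, \tag{A}$$
$$\min_{W\in\mathcal W_s,\ J=J'}\|J\|_{[k,k]}\quad\text{subject to}\quad\gamma(W'\hat Q+\hat QW)-\hat Q+J\succeq0. \tag{B}$$
Solve (A) whenever $h_p(k)\le D$. Solve (B) whenever $h_p(k)\le D$ or $k=p$. Repeat with $X$ and $Y$ exchanged. The solutions form a list of at most $4(p+m)^4$ candidate sketches.

Program (A) uses the sparsity of both views. Program (B) sums over all coordinates of $Y$, which is better when $s_v$ is large. The natural criterion for (B) would be a norm of $(I-\gamma W')\hat Q(I-\gamma W)$, but this is not convex in $W$. The constraint in (B) omits the quadratic term, and the proof shows that the remainder suffices.

**Second stage.** Given a sketch $W$ of $Y$ and a batch with data matrices $\mathbf X,\mathbf Y$, solve
$$\hat B\in\arg\min_B\ \frac1{n_0}\|\mathbf YW-\mathbf XB\|_F^2+16\hat\sigma\,\Omega(B),\qquad \Omega(B)=\sum_{j=1}^p\eta_j\|B\|_{(j)}, \tag{4}$$
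where
$$\eta_j^2=\frac{r+\log(ep/j)}{n_0},\qquad\hat\sigma^2=\frac{\max_j\|\mathbf X_{\cdot j}\|^2}{n_0}\cdot\frac{\|\mathbf YW\|_{\rm op}^2\vee(\|\mathbf YW\|_F^2/r)}{n_0}.$$
Let $F(W)$ consist of the first $r$ left singular vectors of $\hat B$. It is a sketch of $X$. The map $F$ is defined symmetrically on sketches of $X$.

Apply $F$ to each candidate on batch 3. A candidate and its image form a pair $(W_x,W_y)$ with one sketch of each view. Keep the pair that maximizes $\sigma_r(W_x'S_4W_y)$.

**Third stage.** For the selected pair, compute $F=F(W_y)$ on batch 5. Return
$$\hat U=F(F'\hat\Sigma_xF)^{-1/2},$$
where $\hat\Sigma_x$ is the sample covariance of batch 6. Obtain $\hat V$ from $W_x$ in the same way.

**Running time.** The nonzero part of $2\sqrt k\,a$, for $a\in\mathcal N_k$, is an integer vector of $\ell_1$ norm at most $2k$. Hence $|\mathcal N_k|\le\binom pk2^k\binom{3k}k\le e^{4D}$ in (A). The norm in (B) involves at most $e^{2D}$ submatrices. Since $p,m\le e^D$, the total time is $e^{O(D)}\mathrm{poly}(n)$.

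**Remark 3.1.** Several ingredients come from earlier work. Searching over small subsets is due to [6, 12], and its use inside a convex program to [7]. Minimizing residual correlations follows the Dantzig selector [5]. Regression followed by normalization is the refinement of [10]. The penalty in (4) is group SLOPE [4], and our analysis of it adapts [1]. The new ingredient is the pair of programs (A) and (B). They give a strong sketch without knowledge of the marginal covariances, and with no loss in $r$ or in the ratio of the largest to the smallest canonical correlation.

### 3.2 Theoretical guarantees

Fix $b\ge1$. In both theorems, assume that $p+m\ge M$, that $D\ge D_0$, and that (3) holds for a sufficiently large $C_0=C_0(M,b)$. If $D\ge h_p(s_u)\wedge h_m(s_v)$, the term $\Psi(D)$ may be deleted from (3).

**Theorem 3.1.** *For every $\mathbb P\in\mathcal P$, with probability at least $1-(e(p\wedge m))^{-b}$, some first-stage candidate has strength at least $\lambda/(8M^2)$.*

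The later stages turn this into the main result.

**Theorem 3.2.** *For every $\mathbb P\in\mathcal P$, with probability at least $1-(e(p\wedge m))^{-b}$,*
$$L(\hat U,U)\le C\,\frac{s_u(r+\log(ep/s_u))}{n\lambda^2},\qquad L(\hat V,V)\le C\,\frac{s_v(r+\log(em/s_v))}{n\lambda^2}.$$

**Remark 3.2.** The estimator does not use $M$. Adaptation to $M$ was left open in [10, Section 4.2].

## 4 Computational Lower Bounds

### 4.1 Hardness for low-degree polynomials

Draw $u$ as follows. Fix $s_u$ disjoint blocks of $\lfloor p/s_u\rfloor$ coordinates, and choose one coordinate uniformly from each. Give the chosen coordinates independent uniform values $\pm s_u^{-1/2}$, and set the rest to zero. Draw $v$ independently in the same way.

Let $\mathbb P_1$ be the resulting mixture of samples of size $n$ with $\Sigma_x=I$, $\Sigma_y=I$ and $\Sigma_{xy}=\lambda uv'$, where $\lambda\le1-M^{-1}$. Let $\mathbb P_0$ be the law of the sample when $\lambda=0$. Define
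$$\psi_u(D)=s_u\log\Big(1+\frac{\sqrt{Dp}}{s_u}\Big),\quad\psi_v(D)=s_v\log\Big(1+\frac{\sqrt{Dm}}{s_v}\Big),\quad\underline\Psi(D)=\frac{\psi_u(D)\psi_v(D)}D.$$

**Theorem 4.1.** *Suppose $1\le D\le n$ and $2e^2n\lambda^2\le\varepsilon\underline\Psi(D)$ for some $\varepsilon<1$. Then every polynomial $f$ of degree at most $2D$ in the data satisfies*
$$(\mathbb E_1f-\mathbb E_0f)^2\le\frac{\varepsilon^2}{1-\varepsilon^2}\,\mathrm{Var}_0(f).$$

Since $\log(1+y)\ge(1\wedge y)/2$, we always have $\Psi(D)\le4\log(ep)\log(em)\underline\Psi(D)$. Moreover, for any fixed $\delta>0$, the ratio $\Psi(D)/\underline\Psi(D)$ is bounded in terms of $\delta$ alone if
$$\frac{s_u}{\sqrt{Dp}}\notin(p^{-\delta},1)\quad\text{and}\quad\frac{s_v}{\sqrt{Dm}}\notin(m^{-\delta},1).$$
Indeed, each $\psi$ is then at least a constant multiple of the corresponding minimum in $\Psi$. We do not close the logarithmic gap in the remaining window, which is where the gain in [14] occurs.

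**Remark 4.1.** If $n\lambda^2\to\infty$, consistent estimators of $u$ and $v$ give a consistent test of $\mathbb P_0$ against $\mathbb P_1$: compute the correlation of the fitted variates on fresh data. Theorem 4.1 itself concerns only polynomials. Reading degree $D$ as time $e^D$, up to logarithms in the exponent, is the low-degree heuristic [13] and is not proved here. Related calculations appear in [6, 7, 14].

### 4.2 Hardness under Planted Clique

The Planted Clique problem is to test $\mathcal G(N,1/2)$ against the same graph with a clique added on $K$ uniformly chosen vertices. We use the hypothesis of [10]. As in that paper, a test may depend on the parameter sequence.

**Hypothesis A.** If $\limsup\log K/\log N<1/2$, then for every randomized polynomial-time test, the sum of the two error probabilities has lower limit at least $2/3$.

Put
$$\bar s_u=s_u\wedge\sqrt p,\qquad\bar s_v=s_v\wedge\sqrt m,\qquad\alpha=\bar s_u\wedge\bar s_v,\qquad\Gamma=\min\{\bar s_u\bar s_v,\,p,\,m\}.$$

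**Theorem 4.2.** *Assume Hypothesis A, and fix $M>1$ and $\delta\in(0,1)$. Consider a parameter sequence with $\alpha\to\infty$, $n\vee p\vee m\le\alpha^{O(1)}$ and $r\le(s_u\wedge s_v)/2$. Let $q\in\{1,2,4,\dots\}$ satisfy*
$$q\le r\wedge\alpha^{1-\delta},\qquad q\lambda^2(n+\Gamma)\le\Gamma^{1-\delta}. \tag{5}$$
*Then every randomized polynomial-time estimator $\hat U$ satisfies*
$$\liminf\ \sup_{\mathbb P\in\mathcal P}\mathbb P\{L(\hat U,U)>q/2\}\ge2/3.$$
*The same holds for $V$.*

The case $q=r=1$ contains [10, Theorem 5.1], whose assumptions imply $\Gamma=s_u^2\le n$ and imply (5) with a smaller $\delta$.

More generally, suppose $\bar s_u\bar s_v\le p\wedge m$, as is always true when $p=m$. Then $\Gamma$ equals $\Psi(D_0)$ up to logarithms. For polynomially small $\lambda$, Theorems 3.2 and 4.2 therefore determine the polynomial-time sample size up to subpolynomial factors. For constant $\lambda$, or when $\bar s_u\bar s_v\gg p\wedge m$, our matching evidence is Theorem 4.1 alone.

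**Remark 4.2.** Theorem 4.2 also identifies the error below the barrier. In its setting, suppose that
$$p\wedge m\ge(s_u\vee s_v)^2,\quad r\le\alpha^{1-\delta},\quad n\ge Cs_us_v\log(p+m),\quad n\lambda^2\le(s_us_v)^{1-\delta}.$$
By [17, Theorem 3.1], a polynomial-time estimator has $\|\hat B-U\Lambda V'\|_F^2\le Cs_us_v\log(p+m)/n$ with probability tending to one. Inequalities (11) and (12) below convert this into loss $O(s_us_v\log(p+m)/(n\lambda^2))$. The zero estimator has loss $r$. Now apply Theorem 4.2 with an arbitrarily small exponent in (5). Under Hypothesis A, the best polynomial-time loss is thus
$$r\wedge\frac{s_us_v}{n\lambda^2}$$
up to subpolynomial factors.

## 5 Proofs

We use the following standard Gaussian inequalities; see [16]. Here $t>0$.

- **(G1)** A $\kappa$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $\kappa\sqrt{2t}$ with probability at most $e^{-t}$. If $g\sim N(0,\Sigma)$, then $\|g\|\le\sqrt{\mathrm{Tr}\,\Sigma}+\sqrt{2t\|\Sigma\|_{\rm op}}$ with probability at least $1-e^{-t}$.
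- **(G2)** For $a_i\ge0$ and independent standard normal $g_i$, the sum $\sum a_i(g_i^2-1)$ lies in $[-2\|a\|\sqrt t,\ 2\|a\|\sqrt t+2\|a\|_\infty t]$ with probability at least $1-2e^{-t}$.
- **(G3)** If $G$ has $n$ independent $N(0,\Sigma)$ rows, then $\|G\|_{\rm op}\le\sqrt{\mathrm{Tr}\,\Sigma}+\|\Sigma\|_{\rm op}^{1/2}(\sqrt n+\sqrt{2t})$. If $\Sigma=I_j$ and $j\le n$, then $\sigma_j(G)\ge\sqrt n-\sqrt j-\sqrt{2t}$. Each bound has probability at least $1-e^{-t}$.

In Sections 5.1 and 5.2 we write $n$ for the batch size, which affects only constants. Let $t_0=b'\log(e(p\wedge m))$. "With high probability" means with probability at least $1-Ae^{-t_0}$ for an absolute constant $A$. Only a bounded number of such events is used, so taking $b'-b$ to be a large absolute constant gives the stated probability. Note that $t_0\le b'h_p(k)$ and $t_0\le b'h_m(l)$ for all $k,l$.

### 5.1 Proof of Theorem 3.1

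We first state a concentration bound, and then a lemma that passes from $k$ coordinates to $s$ coordinates.

**Lemma 5.1.** *Let $(\xi,\zeta)$ be centered and jointly Gaussian, of arbitrary dimensions $p$ and $m$. Suppose both marginal covariances are at most $MI$ and $\mathrm{Tr}\,\mathrm{Cov}(\zeta)\le M\tau$. Let $E_1,E_2$ be the errors of the sample cross-covariances of two independent samples of size $n$. If $h_p(k)\le t\le n/9$, then with probability at least $1-Ae^{-t}$,*
$$\|E_1\|_{[k,m]}\le C\sqrt{\frac{\tau+t}n},\qquad\|E_1E_2'\|_{[k,k]}\le C\frac{\sqrt{t(\tau+t)}}n.$$
*If also $h_m(l)\le t$, then $\|E_1\|_{[k,l]}\le C\sqrt{t/n}$ with the same probability.*

*Proof.* Fix a unit vector $a$. Write $a'\xi=\varsigma g$ and $\zeta=\beta g+\zeta^\perp$, where $g$ is standard normal and independent of $\zeta^\perp$. Then $\varsigma^2\le M$, $\|\beta\|^2\le M$ and $\mathrm{Cov}(\zeta^\perp)\preceq\mathrm{Cov}(\zeta)$. We have
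$$E_1'a=\varsigma\beta\Big(\frac1n\sum_ig_i^2-1\Big)+\frac\varsigma n\sum_ig_i\zeta_i^\perp.$$
Apply (G2) to the first term, and (G1) to the second given the $g_i$. With probability at least $1-3e^{-9t}$,
$$\|E_1'a\|\le C\sqrt{(\tau+t)/n}. \tag{6}$$

For a second unit vector $\tilde a$, condition on $y=E_2'\tilde a$ and apply (6) to the scalar $y'\zeta/\|y\|$, with $\tau=1$. This gives $|a'E_1y|\le C\|y\|\sqrt{t/n}$. The norm $\|y\|$ is itself bounded by (6).

Take a $1/4$-net of the unit sphere on each support of size $k$. Together these nets have at most $\binom pk9^k\le e^{4t}$ points, and they determine the norms in the lemma up to a factor 2. A union bound over pairs of points proves the first two claims. For the last claim, apply (6) with $\tau=l\le t$ to each of the at most $e^t$ subvectors of $\zeta$ of length $l$. ∎

Let $\mathcal B_s=\{z:\|z\|\le1,\ \|z\|_1\le\sqrt s\}$.

**Lemma 5.2.** *If $W\in\mathcal W_s$ and $\|x\|=1$, then $Wx\in\mathcal B_s$. If $k\le s$, $z,\tilde z\in\mathcal B_s$, and $y$ is an $l$-sparse unit vector, then for matrices $G$ of matching size,*
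$$|z'Gy|\le2\sqrt{s/k}\,\|G\|_{[k,l]},\qquad|z'G\tilde z|\le4(s/k)\|G\|_{[k,k]}.$$

*Proof.* We have $\|W\|_{\rm op}\le1$. For any sign vector $\epsilon$, we also have $(\epsilon'Wx)^2\le\epsilon'WW'\epsilon\le s$. This proves the first claim.

Next, sort the coordinates of $z$ by magnitude and cut them into blocks of size $k$. Each block after the first has Euclidean norm at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block. The block norms therefore sum to at most $1+\sqrt{s/k}\le2\sqrt{s/k}$. Both inequalities follow by expanding over blocks. ∎

*Proof of Theorem 3.1.* Fix $\gamma=\lceil M\rceil\le2M$, $s\ge s_u$ and $k\le s$. We record some population identities, analyze the two programs, and then choose $s$ and $k$.

**Step 1.** The matrix $W^*=\Pi'/\gamma=UU'\Sigma_x/\gamma$ has rank $r$, operator norm at most 1, and at most $s_u$ nonzero rows. Hence $W^*\in\mathcal W_s$.

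The residual $\xi=(I-\Pi)X$ has covariance $\Sigma_x-\Sigma_xUU'\Sigma_x\preceq MI$, and $(I-\Pi)\Sigma_{xy}=0$. Thus Lemma 5.1 applies to the matrices $(I-\Pi)S_j$, as well as to $E_j=S_j-\Sigma_{xy}$.

Let $x=Ua$ be any unit vector in the column space of $U$. Then $x\in\mathcal B_s$ and $\|a\|^2=x'\Sigma_xx\ge1/M$. The $s_v$-sparse unit vector $y=Va/\|Va\|$ satisfies
$$x'\Sigma_{xy}y=\frac{a'\Lambda a}{\|Va\|}\ge\frac\lambda M. \tag{7}$$
Write $g(z)=\|\Sigma_{xy}'z\|$. It suffices to find a solution $W$ such that
$$g(\gamma Wx)\ge\lambda/(4M)\quad\text{for all such }x. \tag{8}$$
Indeed, these $x$ form the unit sphere of an $r$-dimensional space, so (8) gives strength at least $\lambda/(4M\gamma)$.

**Step 2.** Let $W$ solve (A) with $l=s_v$, and suppose
$$n\lambda^2\ge C\,\frac sk\{h_p(k)+h_m(s_v)\}. \tag{9}$$
Rounding toward zero moves a $k$-sparse unit vector to a point of $\mathcal N_k$. The difference is $k$-sparse and has norm at most $1/2$. So the objective of (A) lies between $\frac12\|(I-\gamma W')S_1\|_{[k,l]}$ and $\|(I-\gamma W')S_1\|_{[k,l]}$. Comparing $W$ with $W^*$ gives
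$$\|(I-\gamma W')S_1\|_{[k,l]}\le2\|(I-\Pi)S_1\|_{[k,l]}.$$
Put $z=\gamma Wx$ and use $\Sigma_{xy}=S_1-E_1$. By Lemma 5.2,
$$|(x-z)'\Sigma_{xy}y|\le\sqrt{s/k}\,\big\{4\|(I-\Pi)S_1\|_{[k,l]}+2(1+\gamma)\|E_1\|_{[k,l]}\big\}.$$
Apply Lemma 5.1 with $t=h_p(k)+h_m(l)+t_0$. By (9), the right side is at most $\lambda/(2M)$ with high probability. Together with (7), this proves (8).

**Step 3.** Let $(W,J)$ solve (B), and suppose
$$n\lambda^2\ge C\,\frac sk\Big\{h_p(k)+\sqrt{m\,h_p(k)}\Big\}. \tag{10}$$
Put $\epsilon=\lambda/(10M)$, $Q=\Sigma_{xy}\Sigma_{xy}'$ and $J^*=(I-\Pi)\hat Q(I-\Pi)'$. Let $P$ be the projection onto the row space of $\Sigma_{xy}$. With high probability,
$$\frac{4s}k\|J^*\|_{[k,k]}\le\epsilon^2,\qquad\frac{4\gamma^2s}k\|E_1E_2'\|_{[k,k]}\le\epsilon^2,\qquad2\gamma\max_{j=1,2}\|E_jP\|_{[s,m]}\le\epsilon.$$
The first two bounds follow from Lemma 5.1 with $\tau=m$ and $t=h_p(k)+t_0$. For the third, apply the lemma to $(X,PY)$ with $\tau=r$ and $t=h_p(s)+t_0$, and use $r\le h_p(s)\le(s/k)h_p(k)$.

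We have $S_1S_2'-Q=E_1P\Sigma_{xy}'+\Sigma_{xy}PE_2'+E_1E_2'$. Lemma 5.2 therefore gives
$$|z'(\hat Q-Q)\tilde z|\le\epsilon\{g(z)+g(\tilde z)\}+\epsilon^2\qquad\text{for all }z,\tilde z\in\gamma\mathcal B_s.$$
For $x$ as in Step 1, (7) shows that $\epsilon\le g(x)/10$. Hence $x'\hat Qx\ge0.79\,g(x)^2$. In particular, $U'\hat QU\succeq0$. The pair $(W^*,J^*)$ is then feasible, because
$$\Pi\hat Q+\hat Q\Pi'-\hat Q+J^*=\Pi\hat Q\Pi'\succeq0.$$

It follows that $\|J\|_{[k,k]}\le\|J^*\|_{[k,k]}$, and so $|x'Jx|\le\epsilon^2$ by Lemma 5.2. Put $z=\gamma Wx\in\gamma\mathcal B_s$. Evaluating the constraint of (B) at $x$ gives
$$2z'\hat Qx\ge x'\hat Qx-x'Jx\ge0.78\,g(x)^2.$$
On the other hand,
$$z'\hat Qx\le g(z)g(x)+\epsilon\{g(z)+g(x)\}+\epsilon^2\le1.1\,g(z)g(x)+0.11\,g(x)^2.$$
Thus $g(z)\ge g(x)/4$, which proves (8).

**Step 4.** If $h_p(s_u)\le D$, take $s=k=s_u$ in (A). Then (9) only requires $n\lambda^2\ge C(R_u+R_v)$. The case $h_m(s_v)\le D$ is symmetric.

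Otherwise $D<h_p(s_u)\wedge h_m(s_v)\le p\wedge m$. Take $s=s_u$ and $k=\lfloor D/\log(ep)\rfloor$. Then
$$1\le k\le s,\qquad h_p(k)\le D,\qquad s/k\le2s_u\log(ep)/D.$$
The right sides of (9) and (10) are at most
$$4C\,\frac{s_u\log(ep)\,s_v\log(em)}D\qquad\text{and}\qquad4C\,\frac{s_u\log(ep)\sqrt{Dm}}D,$$
respectively. Exchanging the views in (B) gives the requirement $4Cs_v\log(em)\sqrt{Dp}/D$. Finally, use (B) on the view of smaller dimension, with $s$ and $k$ equal to that dimension. This gives the requirement $2C\sqrt{pm}$.

The smallest of these four quantities is at most $4C\Psi(D)$, so (3) suffices. ∎

### 5.2 Proof of Theorem 3.2

Write $|\Delta|_X=\|\mathbf X\Delta\|_F/\sqrt n$. Both lemmas below assume $n\ge CR_u$.

**Lemma 5.3.** *With high probability, every column of $\mathbf X/\sqrt n$ has norm in $[1/(2\sqrt M),2\sqrt M]$, and every matrix $\Delta$ with $p$ rows satisfies*
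$$\|\Delta\|_F\le C\{|\Delta|_X+\Omega(\Delta)\}.$$

*Proof.* Let $j_0\ge1$ be the largest $j\le p$ with $h_p(j)\le n/100$. For each $j$, apply (G3) to every whitened set of $j$ columns, with $t=2h_p(j)+n/100$. The total failure probability is at most $2e^{-n/100}$.

On the resulting event, any $j_0$ or fewer columns of $\mathbf X/\sqrt n$ have singular values in $[1/(2\sqrt M),2\sqrt M]$. If $j_0=p$, we are done.

Otherwise $h_p(j)\ge n/200$ for all $j\ge j_0$. For such $j$, we have $1\le C\sqrt j\,\eta_j$, and any $j$ columns of $\mathbf X/\sqrt n$ have operator norm at most $C\sqrt j\,\eta_j$.

Rank the rows of $\Delta$ by norm, and let $\bar\Delta$ keep the first $j_0$. For $j_i=2^ij_0<p$, let $\Delta^i$ keep the rows with ranks in $(j_i,2j_i]$. Since $\|\Delta^i\|_F\le\sqrt{j_i}\,\|\Delta\|_{(j_i)}$,
$$\|\Delta^i\|_F+|\Delta^i|_X\le Cj_i\eta_{j_i}\|\Delta\|_{(j_i)}\le2C\sum_{j_i/2<j\le j_i}\eta_j\|\Delta\|_{(j)}.$$
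The right sides sum to at most $2C\Omega(\Delta)$. Combine this with $\|\bar\Delta\|_F\le2\sqrt M\,|\bar\Delta|_X$ and the triangle inequality. ∎

**Lemma 5.4.** *Let $W$ be a sketch of $Y$ of strength $\kappa>0$, independent of the batch. With high probability,*
$$\|(I-P_{F(W)})P_U\|_F\le C\kappa^{-1}\sqrt{R_u/n}.$$

*Proof.* Put $\epsilon=\sqrt{R_u/n}$, $B=U\Lambda V'\Sigma_yW$ and $\Sigma_W=W'\Sigma_yW$. Then $\mathbf YW=\mathbf XB+\mathcal E$. The noise $\mathcal E$ is independent of $\mathbf X$, and its rows are independent centered Gaussian vectors with covariance at most $\Sigma_W$. Define
$$\sigma^2=\frac{\max_j\|\mathbf X_{\cdot j}\|^2}n\Big(\|\Sigma_W\|_{\rm op}\vee\frac{\mathrm{Tr}\,\Sigma_W}r\Big).$$
The factor in parentheses is at most $M$. By (G2) and (G3), with high probability,
$$\tfrac14\|\Sigma_W\|_{\rm op}\le\frac{\|\mathbf YW\|_{\rm op}^2}n\le C,\qquad\tfrac14\mathrm{Tr}\,\Sigma_W\le\frac{\|\mathbf YW\|_F^2}n\le Cr.$$
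Together with Lemma 5.3, this shows that the penalty level $\rho=16\hat\sigma$ lies in $[8\sigma,C]$, and that $\|\Sigma_W\|_{\rm op}\le4M\sigma^2$.

**Step 1.** Condition on $\mathbf X$ and let $Z=\mathbf X'\mathcal E/n$. Each row of $\sqrt nZ/\sigma$ is Gaussian, with covariance eigenvalues $a_i\le1$ summing to at most $r$. Hence
$$\mathbb E\exp\Big(\frac{n\|Z_{j\cdot}\|^2}{4\sigma^2}\Big)=\prod_i(1-a_i/2)^{-1/2}\le e^{r/2}.$$
By Markov's inequality, with probability at least $1/2$ these exponentials sum to at most $2pe^{r/2}$. In that case $\|Z\|_{(j)}\le2\sigma\eta_j$ for every $j$. By the rearrangement inequality, zero is therefore a median of
$$\sup_{|\Delta|_X\le1}\{\langle Z,\Delta\rangle-2\sigma\Omega(\Delta)\}.$$
This supremum is $(\|\Sigma_W\|_{\rm op}/n)^{1/2}$-Lipschitz in the standard Gaussian matrix underlying $\mathcal E$. Apply (G1) with $t_0\le CR_u$. By homogeneity, with high probability,
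$$\langle Z,\Delta\rangle\le2\sigma\Omega(\Delta)+C\sigma\epsilon|\Delta|_X\qquad\text{for all }\Delta.$$

**Step 2.** Let $\Delta=\hat B-B$. Write $\Omega(\Delta)=\Omega_1+\Omega_2$, where $\Omega_1$ contains the terms with $j\le s_u$. Since $\sum_{j\le s_u}\eta_j^2\le2\epsilon^2$, we have $\Omega_1\le\sqrt2\,\epsilon\|\Delta\|_F$.

The value $\Omega(\hat B)$ is the maximum over all assignments of weights to rows. Assign the first $s_u$ weights to a set containing the support of $B$, in decreasing order of $\|B_{j\cdot}\|$. Assign the others in decreasing order of $\|\Delta_{j\cdot}\|$. This gives $\Omega(\hat B)\ge\Omega(B)-\Omega_1+\Omega_2$.

Optimality in (4) now implies $|\Delta|_X^2\le2\langle Z,\Delta\rangle+\rho(\Omega_1-\Omega_2)$. By Step 1 and $8\sigma\le\rho$,
$$|\Delta|_X^2+\rho\,\Omega_2\le3\rho\,\Omega_1+C\rho^2\epsilon^2.$$
As $0<\rho\le C$, both $|\Delta|_X^2$ and $\Omega(\Delta)$ are at most $C(\epsilon\|\Delta\|_F+\epsilon^2)$. Since $\epsilon$ is small, Lemma 5.3 yields $\|\Delta\|_F\le C\epsilon$.

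**Step 3.** The matrix $B=\Sigma_x^{-1}\Sigma_{xy}W$ has the same column space as $U$, and $\sigma_r(B)\ge\kappa/M$. With $F=F(W)$, the matrix $P_F\hat B$ is a best rank-$r$ approximation of $\hat B$. Therefore
$$\sigma_r(B)\|(I-P_F)P_U\|_F\le\|(I-P_F)B\|_F\le\|(I-P_F)\hat B\|_F+\|\Delta\|_F\le2\|\Delta\|_F. \tag{11}$$
This proves the lemma. ∎

*Proof of Theorem 3.2.* We show that a good pair exists, that the selected pair is good, and that normalization is harmless.

**Step 1.** By Theorem 3.1 and symmetry, we may assume that some candidate $W$ is a sketch of $Y$ of strength $\kappa\ge\lambda/(8M^2)$. Let $F=F(W)$ be computed on batch 3. Lemma 5.4 and (3) give $\|(I-P_F)P_U\|_F\le1/(2M)$.

For a unit vector $a$ and $x=Ua$,
$$(P_Fx)'\Sigma_xx\ge1-\|(I-P_F)x\|\,\|\Sigma_xx\|\ge\tfrac12.$$
Since $\|P_Fx\|\le\sqrt M$, we get $\sigma_r(F'\Sigma_xU)\ge1/(2\sqrt M)$. Also $\sigma_r(\Lambda V'\Sigma_yW)\ge\kappa/\sqrt M$. Hence $\sigma_r(F'\Sigma_{xy}W)\ge\lambda/(16M^3)$.

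**Step 2.** Condition on the first three batches. In each pair, one sketch has $r$ columns. Apply Lemma 5.1 to the two sketched vectors, with the $r$-dimensional one as $\xi$. Take $k=\tau=r$ and $t=r+t_0+4\log(p+m)$. With high probability, all pairs satisfy
$$\|W_x'(S_4-\Sigma_{xy})W_y\|_{\rm op}\le C\sqrt{(R_u+R_v)/n}\le\lambda/(64M^3).$$
By Weyl's inequality, the selected pair has $\sigma_r(W_x'\Sigma_{xy}W_y)\ge\lambda/(32M^3)$. Both sketches have operator norm at most 1, so both have at least this strength. Lemma 5.4 on batch 5 now gives
$$\|(I-P_F)P_U\|_F^2\le CR_u/(n\lambda^2)\qquad\text{for }F=F(W_y).$$

**Step 3.** Put $\bar U=F(F'\Sigma_xF)^{-1/2}$. Both $\Sigma_x^{1/2}\bar U$ and $\Sigma_x^{1/2}U$ have orthonormal columns. If $\vartheta_i$ are their principal angles, then
$$L(\bar U,U)=2\sum_i(1-\cos\vartheta_i)\le2\sum_i\sin^2\vartheta_i=2\min_G\|\Sigma_x^{1/2}(FG-U)\|_F^2\le2M^2\|(I-P_F)P_U\|_F^2.$$
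Let $T=\bar U'\hat\Sigma_x\bar U$. By (G3), $\|T-I\|_{\rm op}\le C\sqrt{(r+t_0)/n}$ with high probability. The matrices $\hat U$ and $\bar UT^{-1/2}$ are $\hat\Sigma_x$-orthonormal bases of the same space, so they differ by an orthogonal factor. Consequently,
$$L(\hat U,U)\le4M^2\|(I-P_F)P_U\|_F^2+Cr(r+t_0)/n. \tag{12}$$
Finally, $r^2\le R_u$ and $r\log(ep)=r\log(ep/s_u)+r\log s_u\le R_u$. The last term of (12) is thus at most $CR_u/n$. The bound for $\hat V$ follows by symmetry. ∎

### 5.3 Proof of Theorem 4.1

**Step 1.** Let $\mathsf h_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one observation given $(u,v)$ is
$$\sum_{j\ge0}\lambda^j\mathsf h_j(u'X)\mathsf h_j(v'Y).$$
Its $j$th term has Hermite degree exactly $2j$. Also, $\mathbb E_0[\mathsf h_i(u'X)\mathsf h_j(\tilde u'X)]=\mathbf 1_{\{i=j\}}(u'\tilde u)^j$.

Let $\ell$ be the projection of $d\mathbb P_1/d\mathbb P_0$ onto polynomials of degree at most $2D$. Let $(\tilde u,\tilde v)$ be an independent copy of $(u,v)$. Multiplying over the observations gives
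$$\mathbb E_0(\ell-1)^2=\sum_{1\le d\le D}\binom{n+d-1}d\lambda^{2d}\,\mathbb E(u'\tilde u)^d\,\mathbb E(v'\tilde v)^d. \tag{13}$$
The terms with odd $d$ vanish by symmetry.

**Step 2.** The variable $Z=s_uu'\tilde u$ is a sum of $s_u$ independent symmetric variables in $\{0,\pm1\}$. Each is nonzero with probability at most $2s_u/p$. Hence
$$\mathbb E\cosh(\theta Z)\le\exp\{2s_u^2(\cosh\theta-1)/p\}.$$
Take $\theta=\log(1+y)$ with $y=\sqrt{dp}/s_u$. Then $\cosh\theta-1\le y^2/2$, so the right side is at most $e^d$. For even $d$, the inequality $x^d\le d!\cosh x$ gives
$$\mathbb E(u'\tilde u)^d\le d!\,\{e/\psi_u(d)\}^d.$$
The same bound holds for $v$.

**Step 3.** We have $\binom{n+d-1}d\le(2n)^d/d!$ and $d!\le d^d$. So the $d$th term of (13) is at most $\{2e^2n\lambda^2/\underline\Psi(d)\}^d$. Since $\log(1+y)/y$ is decreasing, so is $\underline\Psi$. Thus (13) is at most
$$\varepsilon^2+\varepsilon^4+\dots=\varepsilon^2/(1-\varepsilon^2).$$
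Apply Cauchy–Schwarz to $\mathbb E_1f-\mathbb E_0f=\mathbb E_0[(\ell-1)(f-\mathbb E_0f)]$. ∎

### 5.4 Proof of Theorem 4.2

We prove the claims for $U$ and $V$ together, so we may assume $\alpha=\bar s_u\le\bar s_v$. Set
$$\beta=\Gamma/\alpha\in[\alpha,\bar s_v],\qquad\omega=\alpha^{\delta/2},$$
$$p_0=\lfloor\alpha\beta/\omega\rfloor,\qquad m_0=\lfloor\beta^2/\omega\rfloor,\qquad N=2m_0,\qquad K=\lfloor N/\beta\rfloor.$$
Then $K^2/N\le2/\omega$, and $\omega$ is at least a fixed positive power of $N$. Hence Hypothesis A applies to $(N,K)$. Moreover, $n,p,m\le N^{O(1)}$.

**Step 1.** Take a $p_0\times m_0$ block of the adjacency matrix whose row and column vertices are disjoint. Let $S$ and $T$ be the clique vertices among its rows and columns. Both sets are empty under the null hypothesis.

We make the block Gaussian as in [3, 15]. Let $\varphi$ be the standard normal density, and put
$$\mu=\frac1{5\sqrt{\log N}},\qquad\phi(x)=\min\{2,e^{\mu x-\mu^2/2}\}.$$
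A Gaussian tail bound gives $1-N^{-4}\le\int\phi\varphi\le1$ for large $N$. Replace each 1 by a draw from the density proportional to $\phi\varphi$. Replace each 0 by a draw from the density proportional to $(2-\phi)\varphi$. Rejection sampling with $N$ trials per entry fails with exponentially small probability.

A planted entry becomes $N(\mu,1)$ and a fair coin becomes $N(0,1)$, each within total variation $O(N^{-4})$. Given the clique, the resulting matrix $G$ is therefore within total variation $o(1)$ of $\mu\mathbf 1_S\mathbf 1_T'$ plus standard Gaussian noise. From now on we work with this exact law.

**Step 2.** Color the row and column indices by $c(i)=i\bmod q$. Let $S_c,T_c$ be the color classes of $S,T$. Their sizes are hypergeometric, with means asymptotic to $\alpha/(q\omega)\ge\omega$ and $\beta/(q\omega)$. By Chernoff's bound, under the alternative all these sizes are within a factor $1+o(1)$ of their means, with probability $1-o(1)$.

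Let $H$ be a $q\times q$ Hadamard matrix, and let $Z$ be a fresh standard Gaussian matrix. Form $(G+Z)/\sqrt2$ and $(G-Z)/\sqrt2$, and multiply entry $(i,j)$ of each by $H_{c(i)c(j)}$. Call the results $G_+$ and $G_-$. Given the clique, they are independent, with standard Gaussian noise and common mean
$$\Xi=\frac\mu{\sqrt2}\sum_{c,c'}H_{cc'}\mathbf 1_{S_c}\mathbf 1_{T_{c'}}'.$$
Under the alternative, $\Xi$ has rank $q$. Since $H/\sqrt q$ is orthogonal, its nonzero singular values are all $(1+o(1))\nu$, where
$$\nu=\frac\mu\omega\sqrt{\frac\Gamma{2q}}.$$

**Step 3.** Put $\theta=2\lambda/\nu$. By (5) and $\Gamma\ge\alpha^2$,
$$\theta^2(n+p_0)\le8\omega^2\Gamma^{-\delta}/\mu^2\to0.$$
Draw standard Gaussian matrices $\mathbf X\in\mathbb R^{n\times p_0}$ and $\tilde Z\in\mathbb R^{n\times m_0}$. By (G3), $\theta\|\mathbf X\|_{\rm op}\le1$ with probability $1-o(1)$. If this fails, accept the null hypothesis. Otherwise set
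$$\mathbf Y=\theta\mathbf XG_++(I-\theta^2\mathbf X\mathbf X')^{1/2}\tilde Z.$$
Given $\mathbf X$ and the clique, $\mathbf Y-\theta\mathbf X\Xi$ has independent standard normal entries. Up to total variation $o(1)$, we have thus produced $n$ Gaussian observations with
$$\Sigma_x=I,\qquad\Sigma_{xy}=\theta\Xi,\qquad\Sigma_y=I+\theta^2\Xi'\Xi.$$

Let $\theta\Xi=U_0\Delta V_0'$ be a thin singular value decomposition. Then (1) holds with directions $U_0$ and $V_0(I+\Delta^2)^{-1/2}$, and with correlations $\Delta(I+\Delta^2)^{-1/2}$. These correlations are $(2+o(1))\lambda$, and $\lambda\to0$ by (5).

Append $r-q$ independent pairs of standard normal coordinates with correlation $\lambda$. Pad with independent standard normal coordinates to dimensions $p$ and $m$. There is room to do so, because $p_0=o(p)$, $m_0=o(m)$ and $r\le(s_u\wedge s_v)/2$. Also $|S|=o(s_u)$ and $|T|=o(s_v)$. Under the alternative, the resulting law therefore eventually belongs to $\mathcal P$.

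**Step 4.** Apply $\hat U$ to this sample, and let $F$ consist of its first $p_0$ rows. Reject the null hypothesis if
$$\max_j\|F'(G_-)_{\cdot j}\|>3\sqrt{\log N}\,\|F\|_F.$$
The noise in $G_-$ is independent of $F$. By (G1), with probability $1-o(1)$ it contributes at most $3\sqrt{\log N}\|F\|_F$ to every column. So the type I error is $o(1)$.

Under the alternative, suppose $L(\hat U,U)\le q/2$. Then $\|FO-[U_0,0]\|_F\le\frac34\sqrt q$ for some orthogonal $O$. Hence $\|F\|_F\le2\sqrt q$ and $\|F'U_0\|_F\ge\sqrt q/4$, which give $\|F'\Xi\|_F\ge c\nu\|F\|_F$. The matrix $\Xi$ has at most $2\beta/\omega$ nonzero columns. One of them therefore satisfies
$$\frac{\|F'\Xi_{\cdot j}\|^2}{\|F\|_F^2}\ge\frac{c\nu^2\omega}\beta=\frac{c\mu^2\alpha}{2q\omega}\ge\frac{c\mu^2\omega}2\gg\log N.$$
The test then rejects, except on an event of probability $o(1)$.

For $\hat V$, use its first $m_0$ rows and the transpose of $G_-$. The same bounds hold with $V_0$ in place of $U_0$, because $\|\Sigma_y-I\|_{\rm op}\to0$ and $\Xi$ has at most $2\beta/\omega$ nonzero rows.

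In either case, the total testing error is at most $\sup_{\mathcal P}\mathbb P\{L>q/2\}+o(1)$. If the lower limit of this supremum were below $2/3$, the test would contradict Hypothesis A along a subsequence on which $N$ increases. ∎
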